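# Distributed Convex Feasibility "Over-the-Air" with One Vote per Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ agents whose time-varying convex costs have a common zero in a known compact convex set $\mathcal K\subset\mathbb R^M$. They must agree on a solution over a fading multiple access channel, with no server and no channel state information. We show that one binary vote per iteration, taken on a shared random direction, can replace the exchange of vectors.

Our main result concerns large single-hop networks with independent Rayleigh fading. The mean gains lie within fixed known bounds, but are otherwise unknown, time-varying and nonreciprocal. Iteration $i$ takes $O(\log N\log(N(i+1)))$ channel uses, whatever the dimension. Almost surely, after finitely many iterations, all agents settle on one point at which every later cost is at most a prescribed $\varepsilon$. The expected number of violations over the infinite horizon is $O(1+\Lambda^2\omega^2\varepsilon^{-2}\log^2N)$. Here $\omega$ is the Gaussian width of $\mathcal K$, and $\Lambda$ bounds the spectral norm of the stacked subgradients. For every $\mathcal K$ and every $N$ above a constant multiple of $M$, there are instances on which no protocol with the same budget improves this by more than a polylogarithmic factor.

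We apply the result to recovering an $S$-sparse vector from private random hyperslabs. For $\log^2N\lesssim S\le M/2$ and $N\gtrsim S\log M$, the optimal number of channel uses and the optimal total energy are both $S+SM/N$, up to logarithmic factors. Protocols with one transmitter at a time need order $SM$ channel uses, up to such factors. The gap can be exponential.

## I. Introduction

The time and energy that a wireless multiagent system spends on an inference task are often dominated by communication. Over-the-air computation (OTA-C) lowers this cost by letting all agents transmit together and using the superposition of their signals. Two questions then arise. How much must be transmitted in total? And what does superposition gain over letting agents speak in turn?

### A. Distributed systems with consistent time-varying costs

We study these questions in the setting of Agrawal, Cavalcante, Yukawa and Stańczak [1]. Each agent receives a stream of nonnegative convex costs, and all costs vanish at some common point. The scheme of [1] alternates an adaptive projected subgradient step with a noncoherent OTA-C consensus step, and needs no channel state information (CSI). Under reciprocity of the mean gains, an interior point condition and some technical conditions, it converges almost surely.

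That analysis gives no rate, and each iteration takes at least $M$ channel uses. The experiments in [1] suggest that more is true. Performance improves with the number of agents, while that of scheduled broadcasting does not. Moreover, promoting sparsity saves most of the transmit energy. We determine, up to logarithmic factors, how large these two effects can be in a dense network.

### B. Summary of contributions

Throughout, the agents share a random seed, and only communication is counted.

First, we replace averaging by voting (Theorem 1). Each dissatisfied agent casts one bit about a shared random direction, and the network returns one bit. If the outcome is a *monotone* function of the ballots, the expected step is a nonnegative combination of the agents' negative subgradients. The coefficients are unknown, but for consistent costs any nonnegative coefficients will do. So the network need not be linear, unbiased or reciprocal.

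Second, we realize the vote on a single-hop Rayleigh network with mean gains between fixed bounds, using only energy comparisons at half-duplex receivers (Theorem 2). The cost per iteration does not depend on $M$. A common point that meets any prescribed tolerance is reached in finite time, almost surely. If the solution set contains a ball of known radius, an exact solution is reached. The total number of violations is governed by the Gaussian width of $\mathcal K$, and this bound is optimal up to logarithmic factors for every $\mathcal K$ when $N\gtrsim M$ (Theorem 3). Finite convergence extends to directed multihop networks with a known flooding time, but without the speedup in $N$ (Proposition 2).

Third, for sparse recovery from random hyperslabs, in the parameter range given in the abstract, we obtain upper and lower bounds on channel uses and energy that match up to logarithmic factors (Theorem 4). Up to such factors, superposition is $\min\{N,M\}$ times faster than every protocol with one transmitter at a time.

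### C. Related existing studies

The scheme of [1] was extended to directed graphs in [2], again without rates. Michelusi [3] obtains mean square error $O(i^{-1/2})$ for strongly convex problems, and noncoherent average consensus is studied in [4], [5]. These schemes spend order $M$ channel uses per iteration on an $M$-dimensional vector. Unlike ours, the results of [3]–[5] do not need a common minimizer.

With a server and a coherent channel, random projections have long been used to exploit sparsity [6], [7], and Lee, Barnes and Özgür [8] separate analog from digital estimation. Server-based majority votes appear in [9]–[11]. Our two-symbol energy comparison is that of Şahin [9]. The closest algorithm is FeedSign [10], which votes on a shared random direction. Its analysis assumes smooth losses and a bound on the probability of a wrong sign, and it leaves an error floor.

We also borrow Gaussian smoothing from online learning [12], Gaussian correlation identities from one-bit sensing [13], majority boosting from noisy rumor spreading [14], and probabilistic counting [15]. Our sparse converse adapts the arguments for digital protocols in [16]–[18] to interactive analog networks. To our knowledge, the use of monotonicity in place of unbiased aggregation, and the resulting bounds, are new.

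Section II fixes notation, and Section III states the problem. Section IV analyzes the algorithm under an abstract voting model, which Section V realizes over the air. Section VI treats sparse recovery. All proofs are in the Supplementary Material.

## II. Notations and Preliminaries

Time is indexed by $i\in\mathbb N=\{0,1,\dots\}$, and logarithms are natural. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. Mutual information and relative entropy are denoted by $I$ and $D$. The positive constants $c,C,N_0$ depend only on the channel parameter $\kappa$ of Section V, and $c,C$ may change from line to line.

**Definition 1 (Gaussian width).** For a compact convex set $\mathcal K\subset\mathbb R^M$ and $z\sim\mathcal N(0,I_M)$, let
$$\Phi(v):=\mathbb E\max_{h\in\mathcal K}\langle h,v+z\rangle ,\qquad \omega:=\Phi(0).$$
The number $\omega$ is the *Gaussian width* of $\mathcal K$.

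The function $\Phi$ is convex and smooth, and $\nabla\Phi(v)=\mathbb E\arg\max_{h\in\mathcal K}\langle h,v+z\rangle\in\mathcal K$. An $\ell_1$-ball of radius $r$ has $\omega\le r\sqrt{2\log(2M)}$.

**Definition 2 (Monotone rule).** A map $\Gamma:\{\pm1\}^n\to\{\pm1\}$ is *monotone* if it is nondecreasing in each argument.

## III. System and Problem Description

At time $i$, agent $k\in\{1,\dots,N\}$ learns a convex cost $\Theta_{k,i}:\mathbb R^M\to[0,\infty)$. A local closed convex constraint can be included by adding its distance function to the cost. The costs at time $i$ may depend on everything that happened earlier. The problem posed in [1] is to agree on a point of
$$\Upsilon:=\overline{\bigcup_{n\in\mathbb N}\ \bigcap_{i\ge n}\ \bigcap_{k}\{h:\Theta_{k,i}(h)=0\}}.\tag{1}$$

**Assumption 1.** The agents know a compact convex set $\mathcal K$ with $\omega>0$, and numbers $\varepsilon,\Lambda>0$. There is a fixed unknown $h^\star\in\mathcal K$ such that the following hold for all $i$ and all $h\in\mathcal K$.

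(i) Each agent accepts or rejects $h$, using its own cost. Each agent $k$ in the set $\mathcal R_i(h)$ of rejecting agents can compute a vector $g_{k,i}(h)$ with $\langle g_{k,i}(h),h-h^\star\rangle\ge\varepsilon$.

(ii) The matrix with rows $g_{k,i}(h)$, $k\in\mathcal R_i(h)$, has spectral norm at most $\Lambda$.

*Remark 1.* The subgradient inequality gives (i) in two standard cases.

(a) All costs vanish at $h^\star$. An agent rejects $h$ if $\Theta_{k,i}(h)>\varepsilon$, and $g$ is a subgradient at $h$.

(b) All costs vanish on the ball of radius $\varepsilon$ around $h^\star$. An agent rejects $h$ if $\Theta_{k,i}(h)>0$, and $g$ is a subgradient scaled to unit norm. Here the inequality is applied at $h^\star+\varepsilon g$. This is the interior point condition of [1] with a known radius, and $\Lambda=\sqrt N$ is always valid.

Let $h_{r,i}$ be the estimate that agent $r$ holds before communicating at time $i$. The number of *violations* at time $i$ is
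$$L_i:=\Big|\bigcup_{r=1}^N\mathcal R_i(h_{r,i})\Big|.\tag{2}$$
Thus $L_i=0$ means that every agent would accept the estimate of every agent.

## IV. Proposed Algorithm

Agent $k$ keeps a vector $v_{k,i}\in\mathbb R^M$, initially zero, and a *record* of its updates, initially empty.

At time $i$, the shared randomness supplies $u_i\sim\mathcal N(0,I_M)$, $\tau_i\sim\mathcal N(0,1)$, and a one-bit *fingerprint* function. This function separates any two given distinct records with probability $1/2$; a random parity will do. Agent $k$ also draws $\zeta_{k,i}\sim\mathcal N(0,1)$. All these variables are independent of each other and of the past, where the past includes the costs at time $i$. Given parameters $\eta,\theta>0$, an iteration has three steps.

*Local step.* Agent $k$ sets $h_{k,i}=\nabla\Phi(v_{k,i})$ and accepts or rejects it. The network returns an integer $\nu_i$, a rough count of the rejections. If $\nu_i>0$, each rejecting agent forms the ballot
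$$b_{k,i}=\operatorname{sign}\Big(\frac{\langle g_{k,i}(h_{k,i}),u_i\rangle}{\Lambda}+\zeta_{k,i}+\frac{\theta\tau_i}{\sqrt{\nu_i}}\Big).\tag{3}$$

*Consensus step.* If $\nu_i>0$, the network returns an outcome $F_i\in\{\pm1\}$. Each agent appends $(i,\nu_i,F_i)$ to its record and sets
$$v_{k,i+1}=v_{k,i}-\eta\sqrt{\nu_i}\,F_i\,u_i .\tag{4}$$
If $\nu_i=0$, nothing changes.

*Repair step.* The network tests whether all records have the same fingerprint. If they do not, every agent erases its record and resets its vector to zero.

Agents with equal records have equal vectors. Channel errors can make the records differ, and the repair step removes such differences. The next assumption describes the network.

**Assumption 2.** Let $\rho(n)=n$ or $\rho(n)=\min\{n,1\}$, and let $\alpha\ge1$ and $\gamma>0$. The following hold at every time $i$, conditionally on the past.

(i) Suppose that the records agree, and that $n$ agents reject the common estimate. Then there are a random $\nu\in\{0,\dots,N\}$ and a random monotone rule $\Gamma$, jointly independent of $(u_i,\tau_i,(\zeta_{k,i})_k)$. The nominal outcome $F$ is $\Gamma$ applied to the ballots (3) with $\nu_i=\nu$. We put $F=-1$ if $\nu=0$.

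(ii) In that case, $\mathbb E[\nu]\le\alpha\rho(n)$ and $\mathbb E[\nu F\tau_i]\ge\gamma\rho(n)$.

(iii) There is a *failure* event whose probability, given also the shared randomness of time $i$, is at most $\delta_i$. Outside this event, the fingerprint test is correct at every agent and, in case (i), every agent obtains $(\nu,F)$. In all cases, the values that an agent obtains lie in $\{0,\dots,N\}\times\{\pm1\}$.

**Theorem 1.** Let Assumptions 1(i) and 2 hold, and set
$$\eta=\frac{\gamma\varepsilon}{2\alpha\theta\Lambda\omega},\qquad B_\star=\frac{4\alpha\theta^2}{\gamma^2}\cdot\frac{\Lambda^2\omega^2}{\varepsilon^2}.$$

(i) If failures never occur, the estimates always agree and $\mathbb E\sum_i\rho(L_i)\le B_\star$.

(ii) If $\sum_i\delta_i\le1/(6N)$, then $\mathbb E\sum_i\rho(L_i)\le2B_\star+1$. Moreover, almost surely there are $i_0<\infty$ and $\hat h\in\mathcal K$ such that $h_{k,i}=\hat h$ and $L_i=0$ for all $k$ and all $i\ge i_0$.

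*Proof.* See Supplement A.

*Remark 2.* Monotonicity makes the expected step point in a useful direction. Its size is measured by $\mathbb E[F\tau_i]$, which is proportional to the total influence of the ballots. The speedup comes from rules that detect a common tilt of order $n^{-1/2}$ in $n$ ballots. Majority does so, and a rule that reads a single ballot does not.

## V. Over-the-Air Voting Protocols

In one channel use, each agent $j$ either listens or sends a symbol $s_j\in\mathbb C$ with $|s_j|\le1$, at an energy cost of $|s_j|^2$. Listeners have $s_j=0$. A listener $r$ receives
$$q_r=\sum_{j\ne r}\xi_{jr}s_j+w_r .\tag{5}$$

**Assumption 3.** (i) The variables $w_r\sim\mathcal{CN}(0,1)$ and $\xi_{jr}\sim\mathcal{CN}(0,G_{jr})$ are independent across receivers, links and channel uses. Channel uses are grouped in consecutive pairs. The mean gains $G_{jr}$ are constant within each pair, and otherwise form an arbitrary deterministic sequence.

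(ii) At all times, $1/\kappa\le G_{jr}\le\kappa$ for $j\neq r$. The agents know $\kappa\ge1$ and $N$, but not the gains.

Peak powers and noise powers are absorbed into $G_{jr}$, and the protocol does not use their values. We do not assume $G_{jr}=G_{rj}$.

### A. The voting protocol design

Label the two symbols of a pair by $+1$ and $-1$. To *send the bit $b_j$ at power $p$*, agent $j$ transmits $\sqrt p$ on symbol $b_j$ and is silent on the other. Listener $r$ keeps only the *comparison* $c_r=\operatorname{sign}(|q_r(+1)|^2-|q_r(-1)|^2)$.

**Lemma 1.** Let Assumption 3(i) hold, and let the agents of a set $\mathcal T$ send their bits at power $p$. Given the bits, the comparisons are independent across listeners and repetitions, and
$$\mathbb E[c_r]=\sum_{j\in\mathcal T}W_{rj}b_j,\qquad W_{rj}:=\frac{pG_{jr}}{2+p\sum_{l\in\mathcal T}G_{lr}}.\tag{6}$$

*Proof.* See Supplement B.

Define
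$$J=\lfloor\log_2N\rfloor,\quad\lambda=\kappa\sqrt{8\log N},\quad\mu=\frac1{8\kappa+1},\quad\theta=16\lambda^2 .$$
Let $R$ be the least odd integer with $R\ge(11\lambda/\mu)^2$, and let $R_i=\lceil8(2\kappa+1)^2\log(5(J+1)N/\delta_i)\rceil$. The following procedures run on a fixed schedule.

*1) Testing whether a set is empty.* The members send the bit $+1$ at power $1$, $R_i$ times, and answer "nonempty". Every other agent answers "nonempty" if the mean of its comparisons exceeds $1/(4\kappa+2)$.

*2) Counting a set.* Each member draws a level in $\{0,\dots,J\}$, which is at least $\ell$ with probability $2^{-\ell}$. For $\ell=J,J-1,\dots,0$, the network tests the set of members of level $\ell$. At its first positive answer, an agent outputs $2^\ell$ and stays silent for the rest of the count. If no answer is positive, it outputs $0$.

*3) Voting.* Each agent joins team $0$ or team $1$ by a fair coin. The *voters* are the rejecting agents in team $0$. They are counted twice, and $\nu$ is the smaller result. If $\nu>0$, the vote proceeds as follows.

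- In round $0$, the voters send their ballots $R$ times at power $1/\nu$. Each agent in team $1$ takes the majority of its $R$ comparisons as its bit.
- In each of rounds $1,\dots,J$, the team that has just listened sends its bits $R$ times at power $1/N$. Each agent in the other team takes the majority of its comparisons as its new bit.
- The listeners of round $J$ that hold $+1$ are counted. The outcome is $F=+1$ if the result is nonzero, and $F=-1$ otherwise.

The repair step counts the agents with each fingerprint value, and reports disagreement if both results are nonzero.

### B. Running the proposed scheme over the air

**Proposition 1.** Let Assumptions 1 and 3 hold, with $N\ge N_0$ and $\delta_i\le1/N$. Then the protocol satisfies Assumption 2 with $\rho(n)=n$, $\alpha=2$ and $\gamma=1/100$. At time $i$, the number of channel uses and the expected energy of the whole network are at most $C\log N\log(N/\delta_i)$. These two resource bounds hold even if Assumption 1 fails.

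*Proof.* See Supplement C.

Taking $\delta_i=1/(10N(i+1)^2)$ in Proposition 1 and Theorem 1 gives our main result.

**Theorem 2.** Let Assumptions 1 and 3 hold, with $N\ge N_0$. At time $i$, the number of channel uses and the expected total energy of the scheme are at most $C\log N\log(N(i+1))$. Moreover,
$$\mathbb E\sum_{i=0}^\infty L_i\le C\,\frac{\Lambda^2\omega^2}{\varepsilon^2}\log^2N+1 .\tag{7}$$
Almost surely, after finitely many iterations, all agents hold the same fixed point $\hat h\in\mathcal K$, and no agent rejects it again. In case (b) of Remark 1, $\hat h\in\Upsilon$.

*Remark 3.* Dividing (7) by $N$ bounds the cumulative *fraction* of dissatisfied agents. If the vectors $g_{k,i}$ are nearly orthogonal, $\Lambda$ does not grow with $N$. The bound then falls almost like $1/N$, although all agents share one channel.

For multihop networks, we use *flooding*. The network runs $D_0$ successive tests, and an agent joins the transmitters once it has answered "nonempty". We say that the *flooding time* is at most $D_0$ if, in every such block, each agent can reach every other along a time-ordered path. The path may use at most one link per test, and that link must have gain at least $1/\kappa$ throughout the test.

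**Proposition 2.** Let Assumptions 1(i) and 3(i) hold, with $\|g_{k,i}(h)\|\le\Lambda$. Suppose that the flooding time is at most $D_0$, and that $D_0,\kappa,N$ are known. Then there is a protocol with at most $CD_0\log(2ND_0(i+1))$ channel uses at time $i$ for which the almost sure conclusion of Theorem 2 holds. The expected number of times $i$ with $L_i>0$ is at most $C\Lambda^2\omega^2\varepsilon^{-2}\log(4N)+1$.

*Proof.* See Supplement D.

### C. Optimality of the Gaussian width

In our converses, a *protocol* is arbitrary. An agent's actions and estimates may depend in any way on its data, its received symbols, the mean gains, and private and shared randomness.

**Theorem 3.** Let Assumption 3 hold, let $\mathcal K\subset\mathbb R^M$ be compact and convex with $\omega>0$, and let $N\ge CM$. There are $\varepsilon,\Lambda>0$ and a finite family of time-invariant instances of Assumption 1, of type (a), with the following property. Every protocol that takes at most $B\ge1$ channel uses at each time $i\le N^3$ satisfies, on some instance of the family,
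$$\mathbb E\sum_iL_i\ge\frac{c}{B\log^3N}\cdot\frac{\Lambda^2\omega^2}{\varepsilon^2}.$$

*Proof.* See Supplement E.

The proposed scheme has $B\le C\log^2N$. On these instances, its number of violations is therefore optimal up to a power of $\log N$.

## VI. Exemplary Application

The experiments in [1] fit a sparse parameter vector to hyperslab constraints, each known to one sensor. We study this task with random regressors.

### A. Optimization Problem and Algorithm

The unknown $h^\star$ has at most $S$ nonzero entries, and $\|h^\star\|\le1$. Agent $k$ alone knows $(a_k,y_k)$. The $a_k$ are independent and uniform on $\{\pm1\}^M$, and
$$y_k=\langle a_k,h^\star\rangle+n_k,\qquad|n_k|\le\Delta,$$
where $0<\Delta\le1/512$ is known. A protocol *solves* the problem if, for every such $h^\star$ and $(n_k)$, with probability at least $0.99$ all agents output vectors within $256\Delta$ of $h^\star$.

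We use the costs $\Theta_k(h)=\max\{|\langle a_k,h\rangle-y_k|-\Delta,0\}$ and run in epochs. Start with $\bar h=0$ and $r=1$. While $r\ge256\Delta$, do the following.

1. Run the scheme afresh, for a fixed number of iterations, with $\mathcal K=\{h:\|h-\bar h\|_1\le r\sqrt{2S}\}$, $\varepsilon=r/128$ and $\Lambda=C\sqrt{M+N}$.
2. Select the first iterate that has more than half of the iterates within distance $r/8$. If there is none, select the first iterate.
3. Keep its $S$ entries of largest magnitude, call the result $\bar h$, and halve $r$.

The output is the final $\bar h$.

### B. Results and Discussion

We say that a protocol has *budget* $(T,E,Q)$, with $Q\ge1$, if for all inputs $(a_k,y_k)_k$:

- it takes at most $T$ channel uses;
- its expected total energy is at most $E$;
- the expected number of nonzero transmitted symbols is at most $QT$.

Every protocol admits $Q=N$. Protocols with one transmitter at a time, such as the digital and analog broadcast baselines in [1], admit $Q=1$.

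**Theorem 4.** Let Assumption 3 hold, with $N\ge N_0$.

(i) If $N\ge CS\log(2M)$, the above algorithm solves the problem with
$$T,\ E\le C\Big(S+\frac{SM}N\Big)\log^{C}\frac{MN}\Delta .$$

(ii) If $C\log^2N\le S\le M/2$, every protocol with budget $(T,E,Q)$ that solves the problem has
$$T\ge\frac{c}{\log^3N}\Big(S+\frac{SM}Q\Big),\qquad E\ge\frac c{\log^2N}\Big(S+\frac{SM}N\Big).$$

*Proof.* See Supplements F and G.

For example, let $N=M$ be large, $S=\lceil C\log^2M\rceil$ and $\Delta=1/512$. The whole problem is then solved with a number of channel uses, and a total energy, polylogarithmic in $M$. With one transmitter at a time, at least $cM/\log M$ channel uses are needed. A single iteration of the scheme in [1] already takes at least $M$.

## VII. Conclusions

When the costs have a common zero, a wireless network can find an acceptable point by monotone votes alone. On dense Rayleigh networks this gives finite convergence, with a number of violations governed by the Gaussian width. The bounds are sharp up to logarithmic factors, and for sparse recovery they separate superposition exponentially from one-at-a-time access.

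The speedup in $N$ is proved only for single-hop networks with a bounded spread of gains. We have not optimized constants or logarithms, have not counted the cost of evaluating $\nabla\Phi$, and report no simulations. Whether the speedup survives strong near-far effects, or the absence of shared randomness, remains open.

## References

[1] N. Agrawal, R. L. G. Cavalcante, M. Yukawa, and S. Stańczak, "Distributed convex optimization 'over-the-air' in dynamic environments," arXiv:2307.04913.

[2] N. Agrawal, R. L. G. Cavalcante, and S. Stańczak, "Distributed fixed-point algorithms for dynamic convex optimization over decentralized and unbalanced wireless networks," arXiv:2401.18030.

[3] N. Michelusi, "Non-coherent over-the-air decentralized gradient descent," arXiv:2211.10777.

[4] H. Yang, X. Chen, L. Huang, S. Dey, and L. Shi, "Distributed average consensus via noisy and non-coherent over-the-air aggregation," arXiv:2403.06920.

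[5] Y. Deng, Z. Chen, and E. G. Larsson, "Non-coherent over-the-air distributed consensus: Algorithm design and power control optimization," arXiv:2611.03378.

[6] W. Bajwa, J. Haupt, A. Sayeed, and R. Nowak, "Compressive wireless sensing," in *Proc. IPSN*, 2006.

[7] M. M. Amiri and D. Gündüz, "Machine learning at the wireless edge: Distributed stochastic gradient descent over-the-air," *IEEE Trans. Signal Process.*, 2020.

[8] C.-Z. Lee, L. P. Barnes, and A. Özgür, "Over-the-air statistical estimation," arXiv:2103.04014.

[9] A. Şahin, "Distributed learning over a wireless network with non-coherent majority vote computation," *IEEE Trans. Wireless Commun.*, 2023.

[10] Z. Cai, H. Chen, and G. Zhu, "FeedSign: Robust full-parameter federated fine-tuning of large models with extremely low communication overhead of one bit," arXiv:2501.17610.

[11] "Majority vote compressed sensing," arXiv:2510.18008.

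[12] J. Abernethy, C. Lee, A. Sinha, and A. Tewari, "Online linear optimization via smoothing," in *Proc. COLT*, 2014.

[13] Y. Plan and R. Vershynin, "Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach," *IEEE Trans. Inf. Theory*, 2013.

[14] O. Feinerman, B. Haeupler, and A. Korman, "Breathe before speaking: Efficient information dissemination despite noisy, limited and anonymous communication," in *Proc. PODC*, 2014.

[15] P. Flajolet and G. N. Martin, "Probabilistic counting algorithms for data base applications," *J. Comput. Syst. Sci.*, 1985.

[16] O. Shamir, "Fundamental limits of online and distributed algorithms for statistical learning and estimation," in *Proc. NIPS*, 2014.

[17] J. Steinhardt and J. Duchi, "Minimax rates for memory-bounded sparse linear regression," in *Proc. COLT*, 2015.

[18] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," arXiv:1506.07216.

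[19] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[20] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[21] S. Mendelson, "Learning without concentration," *J. ACM*, 2015.

## Supplementary Material

We use the following standard facts [19], [20].

**(F1)** For independent $b_j\in\{\pm1\}$, we have $\mathbb P(\sum_jW_j(b_j-\mathbb Eb_j)\le-x)\le e^{-x^2/(2\|W\|^2)}$. For an $L$-Lipschitz function $f$ of a standard Gaussian vector, $\mathbb P(f-\mathbb Ef\le-x)\le e^{-x^2/(2L^2)}$.

**(F2)** An $n\times m$ matrix with independent centered entries of bounded sub-Gaussian norm has spectral norm at most $C(\sqrt n+\sqrt m+x)$ with probability at least $1-2e^{-x^2}$.

**(F3)** Let $\mathcal N(\mathcal K,\delta)$ be the covering number of $\mathcal K\subset\mathbb R^M$ at radius $\delta$. Then $\omega\le C\log(2M)\sup_{\delta>0}\delta\sqrt{\log\mathcal N(\mathcal K,\delta)}$ [19, Theorem 8.1.13]. Also, $\omega\ge\operatorname{diam}(\mathcal K)/\sqrt{2\pi}$.

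**(F4)** If $\mathbb E_{\mathbb Q}e^{\langle v,X\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $v$, then $\|\mathbb E_{\mathbb P}X\|^2\le2\sigma^2D(\mathbb P\|\mathbb Q)$.

### A. Proof of Theorem 1

Let $\Psi(v):=\Phi(v)-\langle v,h^\star\rangle$. Since $h^\star\in\mathcal K$, we have $\Psi\ge0$, and $\Psi(0)=\omega$.

Condition on a past in which the records agree, and drop the index $i$. Let $v$ be the common vector, $h=\nabla\Phi(v)$, and $n$ the number of agents that reject $h$. The nominal update is $v'=v-aFu$, with $a=\eta\sqrt\nu$.

*1) The first-order term.* Condition also on $(\nu,\Gamma)$, with $\nu>0$. For $x\in\mathbb R^n$, let $f(x):=\mathbb E_\zeta\,\Gamma(\operatorname{sign}(x+\zeta))$. This is the Gaussian smoothing of a bounded nondecreasing function. So $f$ is smooth, with bounded nonnegative partial derivatives.

By (3), $\mathbb E[F\mid u,\tau]=f(x)$ at $x_k=\langle g_k,u\rangle/\Lambda+\theta\tau/\sqrt\nu$. Put $\pi_k:=\mathbb E\,\partial_kf(x)\ge0$. Gaussian integration by parts, in $u$ and in $\tau$, gives
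$$\mathbb E[Fu]=\frac1\Lambda\sum_k\pi_kg_k,\qquad\mathbb E[F\tau]=\frac\theta{\sqrt\nu}\sum_k\pi_k .$$
By Assumption 1(i),
$$\mathbb E[F\langle u,h-h^\star\rangle]\ge\frac\varepsilon\Lambda\sum_k\pi_k=\frac{\varepsilon\sqrt\nu}{\Lambda\theta}\,\mathbb E[F\tau].\tag{8}$$

*2) The remainder.* Let $H(y):=\Phi(v+y)-\Phi(v)-\langle h,y\rangle$, which is nonnegative by convexity. Hence $H(-aFu)\le H(au)+H(-au)$, however $F$ depends on $u$.

The vector $z+au$ has the law of $\sqrt{1+a^2}\,z$. The support function of $\mathcal K$ is sublinear, so
$$\mathbb E\,\Phi(v+au)\le\Phi(v)+(\sqrt{1+a^2}-1)\,\omega\le\Phi(v)+a^2\omega/2 .$$
Therefore $\mathbb E\,H(-aFu)\le a^2\omega$.

*3) Proof of (i).* We have $\Psi(v')-\Psi(v)=-aF\langle u,h-h^\star\rangle+H(-aFu)$. Average over $(\nu,\Gamma)$, and use (8) and Assumption 2(ii):
$$\mathbb E\,\Psi(v')-\Psi(v)\le\Big(-\frac{\eta\varepsilon\gamma}{\Lambda\theta}+\eta^2\alpha\omega\Big)\rho(n)=-\frac\omega{B_\star}\rho(n).\tag{9}$$
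Without failures, the records always agree and $L_i=n$. Summing (9) over time proves (i).

*4) Proof of (ii).* If the records agree at the start of time $i$, let $X_i=B_\star\Psi(v)/\omega$ and $Y_i=\rho(L_i)$. Otherwise, let $X_i=B_\star+4N$ and $Y_i=N$. In both cases $Y_i\ge\rho(L_i)$. We claim that
$$\mathbb E[X_{i+1}\mid\text{past}]+Y_i\le X_i+\delta_i(3B_\star+6N).\tag{10}$$

Suppose that the records differ. Appending entries stamped $i$ cannot make them equal. So they can agree at time $i+1$ only if all are empty, and then $X_{i+1}=B_\star$. All agents reset with probability at least $(1-\delta_i)/2\ge1/4$. This gives (10).

Suppose that the records agree. Without a failure, $X_{i+1}=B_\star\Psi(v')/\omega$. After a failure, either $X_{i+1}\le B_\star+4N$, or all agents hold the same vector $v'+a'u$ with $|a'|\le2\eta\sqrt N$. Since $\nabla\Psi\in\mathcal K-h^\star$,
$$\Psi(v'+a'u)\le\Psi(v')+2\eta\sqrt N\max_{y\in\mathcal K}|\langle y-h^\star,u\rangle| .$$
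The maximum has mean at most $2\omega$, and the failure probability given $u$ is at most $\delta_i$. So failures add at most $\delta_i(B_\star+4N+4\eta B_\star\sqrt N)$ to $\mathbb EX_{i+1}$. As $\eta B_\star=\sqrt{B_\star/\alpha}$, we have $4\eta B_\star\sqrt N\le2B_\star+2N$. Together with (9), this proves (10).

Since $X_0=B_\star$ and $X_i\ge0$, summing (10) gives $\mathbb E\sum_iY_i\le2B_\star+1$. The $Y_i$ are nonnegative integers, so almost surely they are eventually zero. By the Borel–Cantelli lemma, failures also stop. From then on, the records agree and nobody rejects. By Assumption 2(ii), $\nu=0$, so no update or reset occurs. ∎

### B. Proof of Lemma 1

The two received energies are independent exponential variables with means $m_\pm=1+p\sum_{j:b_j=\pm1}G_{jr}$. The first exceeds the second with probability $m_+/(m_++m_-)$. Hence $\mathbb Ec_r=(m_+-m_-)/(m_++m_-)$, which is (6). Independence follows from Assumption 3(i). ∎

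### C. Proof of Proposition 1

*1) Failures.* In a test, each comparison has mean $0$ if nobody transmits, and mean at least $1/(2\kappa+1)$ otherwise. By (F1), an agent errs with probability at most $\exp(-R_i/(8(2\kappa+1)^2))$.

An iteration contains at most five counts, hence at most $5(J+1)$ tests. Declare a failure if any answer is wrong. This has probability at most $\delta_i$, for every value of the shared randomness. Define $(\nu,F)$ by the run with the same randomness in which all tests are answered correctly. Then Assumption 2(iii) holds. Steps 2–5 concern this run.

*2) Monotonicity.* By Lemma 1, each comparison in the vote can be realized as $\operatorname{sign}(\sum_jW_{rj}b_j-U)$, with its own uniform variable $U$ on $[-1,1]$. Fix the teams, the levels and these uniform variables. The weights are nonnegative. Majorities are monotone, and so is the event that some bit equals $+1$. Thus $F$ is a monotone function of the ballots, which proves Assumption 2(i).

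Given the teams and levels, $\bar f(x):=\mathbb E[F\mid\tau=x]$ is therefore nondecreasing. With $\varphi$ the standard Gaussian density,
$$\mathbb E[F\tau]=\int_0^\infty x\,(\bar f(x)-\bar f(-x))\,\varphi(x)\,dx\ge\frac{\bar f(1)-\bar f(-1)}5\ge0,\tag{11}$$
because $\int_1^\infty x\varphi(x)\,dx=\varphi(1)>1/5$.

*3) The count.* Suppose that there are $m\ge1$ voters. For $0\le\ell\le J$,
$$\mathbb P(\nu\ge2^\ell)\le\min\{1,(m2^{-\ell})^2\},\qquad\mathbb P(\nu<2^\ell)\le2e^{-m2^{-\ell}}.$$
Summing over $\ell$ gives $\mathbb E\nu\le4m$ and $\mathbb E[m/\nu]\le C$. The same bounds give
$$\mathbb P(m/8\le\nu\le4m)\ge1-\tfrac1{16}-2e^{-4}\ge0.9 .$$
If $m=0$, then $\nu=0$. Since $\mathbb Em=n/2$, we obtain $\mathbb E\nu\le2n$.

Let $\mathcal E$ be the event that $m\ge1$, $m/8\le\nu\le4m$, and both teams have at least $N/3$ members. In Steps 4 and 5 we fix teams and levels in $\mathcal E$, and condition on $\tau=1$.

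*4) Round 0.* In every round, the transmitting set satisfies $p|\mathcal T|\ge1/4$. So each weight vector $W$ in (6) obeys
$$\|W\|_1\ge\mu,\qquad\|W\|\le\kappa\|W\|_1/\sqrt{|\mathcal T|}.\tag{12}$$
By (F1), a downward deviation of $\lambda\|W\|_1/\sqrt{|\mathcal T|}$ has probability at most $N^{-4}$. This holds both for a $W$-weighted sum of independent bits and for a $\|W\|$-Lipschitz function of $u$. A round has at most $NR\le N^2$ comparisons. Call a round *$x$-biased* if all its comparisons have mean at least $x$, given the transmitted bits.

Put $t=\theta/\sqrt\nu$, so that $t\ge8\lambda^2/\sqrt m$. The variable $\langle g_k,u\rangle/\Lambda+\zeta_k$ is centered Gaussian with variance at most $2$.

If $m<64\lambda^2$, then $t\ge\lambda$, and each ballot is $-1$ with probability at most $e^{-\lambda^2/4}\le N^{-2}$. So round $0$ is $\mu$-biased with probability at least $1-1/N$.

Now let $m\ge64\lambda^2$, and put $\psi(x):=\mathbb E\operatorname{sign}(x+\zeta)$. This function is increasing and $1$-Lipschitz, and it is concave on $[0,\infty)$. Also, $\psi(0)=0$ and $\psi(1/\sqrt2)>1/2$. Hence
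$$\mathbb Eb_k\ge\psi(t/\sqrt2)\ge\tfrac12\min\{t,1\}\ge4\lambda/\sqrt m .$$
Given $u$, the ballots are independent, with means $\psi(\langle g_k,u\rangle/\Lambda+t)$. By Assumption 1(ii), the map
$$u\mapsto\sum_kW_k\,\psi(\langle g_k,u\rangle/\Lambda+t)$$
is $\|W\|$-Lipschitz. Apply both deviation bounds. With probability at least $1-2N^{-2}$, every comparison has mean at least $\|W\|_1(4\lambda-2\lambda)/\sqrt m$.

In either case, round $0$ is $x_0$-biased with probability at least $1-1/N$, where $x_0:=\mu/\sqrt N$.

*5) Amplification.* Let $\phi_R(x)$ be the mean of the majority of $R$ independent bits of mean $x$. Its derivative is a positive multiple of $(1-x^2)^{(R-1)/2}$, so it is increasing and concave on $[0,1]$. Also, $\phi_R(0)=0$ and, by (F1), $\phi_R(2/\sqrt R)\ge1-2e^{-2}>2/3$. Therefore
$$\phi_R(x)\ge\tfrac13\min\{\sqrt R\,x,\,2\}.$$
For $x\ge x_0$ and $N\ge27\lambda^2$, the right side is at least $2\lambda\sqrt{3/N}$.

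Suppose that a round is $x$-biased, with $x\ge x_0$. Its listeners obtain conditionally independent bits with means at least $\phi_R(x)$. By (12), with probability at least $1-N^{-2}$, every comparison of the next round has mean at least
$$\mu\big(\phi_R(x)-\lambda\sqrt{3/N}\big)\ge\tfrac\mu2\phi_R(x)\ge\min\{2x,\mu/3\}.$$
Since $2^Jx_0\ge\mu/3$, round $J$ is $(\mu/3)$-biased with probability at least $1-1/N-JN^{-2}$. In that case, each of its listeners obtains $-1$ with probability at most $e^{-R\mu^2/18}\le N^{-2}$.

So, for $N\ge N_0$, all final bits are $+1$ with probability at least $3/4$. By sign symmetry, when $\tau=-1$ they are all $-1$ with probability at least $3/4$. Thus $\bar f(1)-\bar f(-1)\ge1$ on $\mathcal E$.

For $N\ge N_0$, both teams have at least $N/3$ members with probability at least $0.9$. Given this, each agent is in team $0$ with probability $1/2$. By (11) and Step 3,
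$$\mathbb E[\nu F\tau]\ge\tfrac15\,\mathbb E[\nu1_{\mathcal E}]\ge\tfrac15\cdot\tfrac{0.9}8\cdot0.45\,n\ge n/100 .$$
This proves Assumption 2(ii).

*6) Resources.* An iteration takes $2(J+1)(5R_i+R)$ channel uses. In a correct count of $m$ members, only those of maximal level transmit. Their expected number is at most
$$m2^{-J}+\sum_{\ell<J}m2^{-\ell-1}(1-2^{-\ell-1})^{m-1}\le C .$$
Round $0$ has expected energy at most $CR$, by Step 3. Each later round has energy at most $R$. Failures add at most $\delta_iN\le1$ per channel use in expectation. None of these estimates uses Assumption 1. ∎

### D. Proof of Proposition 2

Take $\delta_i=1/(10N(i+1)^2)$, and use $\lceil C\log(ND_0/\delta_i)\rceil$ repetitions per test. By (6) and (F1), the following hold in four successive floods with probability at least $1-\delta_i$. No agent answers "nonempty" while all are silent, and no agent misses a transmitter on a link of gain at least $1/\kappa$. Each flood then tells every agent whether its initial set is empty.

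One flood computes $\nu=\min\{n,1\}$. A second computes $F=\max_kb_k$, which is monotone. The other two perform the repair step.

Choose $\theta=2\sqrt{\log(4N)}$. For $\tau=\pm1$, all ballots equal $\tau$ with probability at least $1-Ne^{-\theta^2/4}=3/4$. By (11), Assumption 2 holds with $\rho(n)=\min\{n,1\}$, $\alpha=1$ and $\gamma=1/5$. Theorem 1 now applies. ∎

### E. Proof of Theorem 3

The next lemma is an instance of the small-ball method [21].

**Lemma 2.** Let $a_1,\dots,a_n$ be independent and uniform on $\{\pm1\}^M$. Let $\varrho\ge1$ and $n\ge C\min\{M,\varrho^2\log(2M)\}$. With probability at least $1-3e^{-cn}$:

- the matrix with rows $a_k$ has norm at most $C\sqrt{M+n}$;
- every $v\ne0$ with $\|v\|_1\le\varrho\|v\|$ satisfies $|\langle a_k,v\rangle|>\|v\|/4$ for at least $n/10$ indices $k$.

*Proof.* The first claim is (F2). For the second, let $v$ range over the unit vectors with $\|v\|_1\le\varrho$. Put $\chi(x)=\min\{1,\max\{4|x|-1,0\}\}$, which is $4$-Lipschitz. Since $\mathbb E\langle a_k,v\rangle^4\le3$, the Paley–Zygmund inequality gives $\mathbb E\chi(\langle a_k,v\rangle)\ge3/16$. By symmetrization and contraction,
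$$\mathbb E\sup_v\sum_k\big(\mathbb E\chi(\langle a_k,v\rangle)-\chi(\langle a_k,v\rangle)\big)\le8\,\mathbb E\sup_v\Big\langle\sum_ka_k,v\Big\rangle .$$
The right side is at most $8\min\{\sqrt{nM},\varrho\sqrt{2n\log(2M)}\}\le n/25$. By the bounded differences inequality, the supremum on the left is at most $2n/25$ with probability at least $1-e^{-cn}$. Finally, $3/16-2/25>1/10$, and $\chi(x)\le1_{\{|x|>1/4\}}$. ∎

By (F3), there are $\delta>0$ and $P\ge2$ points of $\mathcal K$, at pairwise distances at least $\delta$, with
$$\delta^2\log P\ge c\,\omega^2/\log^2(2M).\tag{13}$$
Let $d=\operatorname{diam}\mathcal K$. Comparing volumes gives $\log P\le M\log(1+2d/\delta)\le2Md/\delta$. With (13) and $\omega\ge cd$, this yields $\log P\le CM^2\log^2(2M)\le N^3$.

Fix $a_1,\dots,a_{N-1}$ as in Lemma 2 with $\varrho=\sqrt M$, so that its conclusion covers all $v\ne0$. Let $h^\star$ be uniform on the $P$ points. Put $\Theta_k(h)=|\langle a_k,h-h^\star\rangle|$ for $k<N$, and $\Theta_N=0$. Assumption 1 holds with $\varepsilon=\delta/8$ and $\Lambda=C\sqrt N$. Moreover, $\|h_{N,i}-h^\star\|\ge\delta/2$ implies $L_i\ge(N-1)/10$.

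Each symbol that agent $N$ receives has conditional second moment at most $1+\kappa N$, and contains fresh unit Gaussian noise. Hence, for $i\le N^3$,
$$I(h^\star;h_{N,i})\le iB\log(1+\kappa N).$$
By Fano's inequality, identifying $h^\star$ with probability at least $3/4$ requires information at least $D(\mathrm{Ber}(3/4)\|\mathrm{Ber}(1/P))$. This exceeds $(\log P)/6$ for all $P\ge2$. Thus $\mathbb EL_i\ge(N-1)/40$ for every integer $i$ with
$$0\le i\le\frac{\log P}{6B\log(1+\kappa N)}.$$
It follows that $\mathbb E\sum_iL_i\ge cN\log P/(B\log N)$. Now use $N\ge c\,\delta^2\Lambda^2/\varepsilon^2$, (13) and $2M\le N$. Some value of $h^\star$ does at least as badly as the average. ∎

### F. Proof of Theorem 4(i)

Apply Lemma 2 with $\varrho=32\sqrt{2S}$. For $N\ge N_0$, its conclusion holds with probability at least $0.995$, and we assume that it does. There are at most $e_0:=\lceil\log_2(1/\Delta)\rceil$ epochs. We first consider the run without failures.

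Suppose that an epoch starts with an $S$-sparse $\bar h$ such that $\|\bar h-h^\star\|\le r$. Then $h^\star\in\mathcal K$ and $\omega\le2r\sqrt{S\log(2M)}$. The subgradients are $\pm a_k$, so Assumption 1 holds, and
$$B_\star\le C(M+N)\,S\log(2M)\log^2N .$$

Call an iterate $h$ *bad* if $\|h-h^\star\|\ge r/16$. For such an iterate, $\|h-h^\star\|_1\le2r\sqrt{2S}\le\varrho\|h-h^\star\|$. So at least $N/10$ agents have $\Theta_k(h)>r/64-2\Delta\ge\varepsilon$. By Theorem 1(i), the expected number of bad iterates is at most $10B_\star/N$.

Run each epoch for $I_0=\lceil8000\,e_0B_\star/N\rceil$ iterations; this number does not depend on $r$. By Markov's inequality, with probability at least $1-1/(400e_0)$, fewer than half of the iterates are bad.

In that case, every good iterate meets the selection rule. Also, every iterate that meets the rule is within $r/8$ of a good one. So the selected iterate is within $r/4$ of $h^\star$. Projecting it onto the $S$-sparse vectors at most doubles this distance. Hence the next epoch starts with $\|\bar h-h^\star\|\le r/2$.

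Choose $\delta_i=1/(400Ne_0I_0)$ throughout. Then a failure occurs with probability at most $1/400$. The total error probability is at most $0.005+2/400=0.01$. Multiplying $e_0I_0$ by the resource bounds of Proposition 1 proves the claim. ∎

### G. Proof of Theorem 4(ii)

*1) The instance.* Let $x$ be uniform among the vectors in $\{0,\pm1\}^M$ with $S$ nonzero entries. Put $h^\star=\beta x$, where $\beta=512\Delta/\sqrt S$. Then $\|h^\star\|\le1$. We measure $y_k$ and $n_k$ in units of $\beta$, so that the noise bound becomes $\sqrt S/512$.

Let the $n_k$ be independent, with Laplace density
$$p(y)\propto e^{-|y|/\sigma},\qquad\sigma=\frac{\sqrt S}{512\log(100N)}.$$
The hypothesis on $S$ gives $\sigma\ge5$. All $n_k$ respect the noise bound with probability at least $0.99$.

Let $\hat x$ be the output of agent $1$, divided by $\beta$ and clipped to $[-1,1]^M$. With probability at least $0.98$, we have $\|\hat x-x\|\le\sqrt S/2$, and hence $\langle\hat x,x\rangle\ge S/2$. Since $\langle\hat x,x\rangle\ge-S$ always,
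$$\mathbb E\langle\hat x,x\rangle\ge0.47\,S.\tag{14}$$

*2) The term $S$.* Under the product of the marginal laws of $x$ and $\hat x$, the variable $\langle\hat x,x\rangle$ satisfies the hypothesis of (F4) with variance parameter $S$. So (14) gives $I(x;\hat x)\ge0.11\,S$.

The data of agent $1$ carry at most $\log(S+1)$ nats about $x$, because $\langle a_1,x\rangle$ takes at most $S+1$ values. A received symbol adds at most $\log(1+\kappa\,\mathbb E\sum_k|s_k|^2)$. Therefore
$$\min\{T\log(1+\kappa N),\ \kappa E\}\ge cS .\tag{15}$$

*3) A public transcript.* Let $Z_k$ consist of $(a_k,y_k)$ and the private randomness of agent $k$, and let $Z=(Z_k)_k$. At channel use $t$, write (5) as $q_t=\Xi_ts_t+w_t$, and put $\ell_t=\|\Xi_t\|$. By (F2), $\mathbb E\ell_t^2\le CN$.

Given $\Xi_t$, draw independent vectors $w'_t\sim\mathcal{CN}(0,I_N)$ and $w''_t\sim\mathcal{CN}(0,I_N-\Xi_t\Xi_t^*/\ell_t^2)$. Define
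$$o_t=\ell_ts_t+w'_t,\qquad q_t=\Xi_to_t/\ell_t+w''_t .$$
This $q_t$ has exactly the channel law. Let $\Pi$ consist of the shared randomness and all triples $(\Xi_t,o_t,w''_t)$. Then $\hat x$ is a function of $(\Pi,Z_1)$.

The symbol $s_{k,t}$ is a function of $Z_k$ and the earlier part of $\Pi$, and the coordinates of $w'_t$ are independent. So the likelihood of $\Pi$ given $Z$ is a product of factors, each involving at most one $Z_k$. Consequently, if the $Z_k$ are independent, they remain independent given $\Pi$.

For any law of the data, the chain rule gives
$$I(Z;\Pi)\le\sum_{t,k}I(s_{k,t};o_{k,t}\mid\Xi_t).$$
The matrix $\Xi_t$ is independent of $s_t$, so each term is at most $CN\,\mathbb E|s_{k,t}|^2$. With $\pi=\mathbb P(s_{k,t}\ne0)$, conditioning on whether the agent is silent shows that each term is also at most
$$\pi\log(e/\pi)+\pi\log(1+CN)\le C\pi\log N+1/N .$$
Summing over $t$ and $k$,
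$$I(Z;\Pi)\le I_{\max}:=C\min\{NE,\ QT\log N\}.\tag{16}$$

*4) Hiding one coordinate.* Generate $x$ as follows. Draw $x^\circ$ uniformly among the sign vectors with $S-1$ nonzero entries. Then place a uniform sign $\varsigma$ at a uniform position $j$ outside its support. Given $x$, the index $j$ is uniform on the support of $x$ and independent of $\hat x$. So (14) states that $\mathbb E[\varsigma\hat x_j]\ge0.47$.

Fix $x^\circ$, and put $e_k=y_k-\langle a_k,x^\circ\rangle$. Under the true law $\mathbb P_{j,\varsigma}$, we have $e_k=n_k+\varsigma a_{kj}$. Define a reference law $\mathbb Q$ by replacing each $\varsigma a_{kj}$ with a fresh independent sign. It does not depend on $(j,\varsigma)$. The likelihood ratio of $Z_k$ is $1+\varsigma a_{kj}\vartheta(e_k)$, where
$$\vartheta(e)=\frac{p(e-1)-p(e+1)}{p(e-1)+p(e+1)},\qquad|\vartheta|\le\tanh(1/\sigma)\le1/\sigma .$$

Let $m_1=a_1\vartheta(e_1)$, and let $m_k=\mathbb E_{\mathbb Q}[a_k\vartheta(e_k)\mid\Pi]$ for $k\ge2$. By the conditional independence in Step 3, the likelihood ratio of $(\Pi,Z_1)$ is $\prod_k(1+\varsigma m_{kj})$. Write $D_{j,\varsigma}$ for the relative entropy of the law of $(\Pi,Z_1)$ under $\mathbb Q$ with respect to its law under $\mathbb P_{j,\varsigma}$. Then
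$$\frac{D_{j,+}+D_{j,-}}2=-\frac12\sum_k\mathbb E_{\mathbb Q}\log(1-m_{kj}^2)\le\sum_k\mathbb E_{\mathbb Q}\,m_{kj}^2 .$$

Under $\mathbb Q$, the vector $a_k$ is independent of $e_k$. So $a_k\vartheta(e_k)$ satisfies the hypothesis of (F4) with variance parameter $\sigma^{-2}$. Applying (F4) to the conditional law of $Z_k$ given $\Pi$ gives
$$\mathbb E_{\mathbb Q}\|m_k\|^2\le2\sigma^{-2}I_{\mathbb Q}(Z_k;\Pi)\qquad(k\ge2).$$
The $Z_k$ are independent under $\mathbb Q$, so these informations sum to at most $I_{\max}$. The index $j$ takes at least $M/2$ values, and $m_{1j}^2\le\sigma^{-2}$. Averaging over $(x^\circ,j,\varsigma)$ yields
$$\mathbb E\,D_{j,\varsigma}\le\frac1{\sigma^2}+\frac{4I_{\max}}{\sigma^2M}.\tag{17}$$

Under $\mathbb Q$, the average of $\varsigma\hat x_j$ is zero. Since $|\hat x_j|\le1$, Pinsker's and Jensen's inequalities give $0.47\le\sqrt{2\,\mathbb ED_{j,\varsigma}}$. Thus $\mathbb ED_{j,\varsigma}\ge0.11$. With $\sigma\ge5$, (17) gives
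$$I_{\max}\ge\frac{\sigma^2M}{60}\ge\frac{c\,SM}{\log^2N}.$$
Combining this with (15) and (16) proves both bounds. ∎
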